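# A $(\log h)^{3/4+o(1)}$-Approximation for Unique Games on $K_h$-Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a unique game, each vertex of an $n$-vertex graph must receive one of $k$ labels, and each weighted edge prescribes a bijection between the labels of its endpoints. We seek a labeling that minimizes the weight of the violated edges. Gupta and Talwar gave an $O(\log n)$-approximation for this problem, and Chlamtac, Makarychev and Makarychev gave an $O(\sqrt{\log n\log k})$-approximation.

We give a randomized polynomial-time algorithm whose ratio on graphs with no $K_h$ minor is $(\log h)^{3/4+o(1)}$, regardless of $n$ and $k$. Its ratio is also $O(\sqrt{\log h\log k})$. The bound on the running time does not depend on $h$, so taking $h=n+1$ gives a sublogarithmic ratio for every graph and every alphabet.

## 1 Introduction

A unique game consists of a graph $G=(V,E)$ on $n$ vertices, an alphabet $[k]$ with $k\ge2$, and a weight $w_{uv}\ge0$ and a permutation $\pi_{uv}$ of $[k]$ for each edge. A labeling $f:V\to[k]$ *violates* the edge $(u,v)$ if $f(v)\ne\pi_{uv}(f(u))$. The Min-UniqGame problem asks for a labeling that minimizes the *cost*, the total weight of the violated edges. We write OPT for the minimum.

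Khot's Unique Games Conjecture [18] says that, over large constant alphabets, it is NP-hard to tell nearly satisfiable games from games in which almost nothing can be satisfied. It rules out every constant approximation ratio unless P = NP. A proof was announced recently [22], though we do not use it. Our concern is how fast the ratio has to grow, and with which parameter of the instance.

**Our Results.** For $s\ge16$, put
$$\rho(s)=(\ln s)^{3/4}(\ln\ln s)^{1/4}.$$

**Theorem 1.1.** *There is a randomized algorithm for Min-UniqGame, running in expected polynomial time, with the following guarantee. If $G$ has no $K_h$ minor, where $h\ge16$, then the expected cost of its labeling is at most*
$$O\Big(\min\Big\{\,4^{\log^* h}\rho(h),\ \sqrt{\log h\,\log k}\,\Big\}\Big)\cdot\mathrm{OPT}.$$
*The polynomial and the hidden constant do not depend on $h$.*

The factor $4^{\log^*h}$ is not needed for bounds in terms of $n$ or OPT.

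**Theorem 1.2.** *On arbitrary graphs and alphabets, Min-UniqGame has a randomized $O(\rho(n+16))$-approximation algorithm. If all weights are at least $1$, it also has a randomized $O(\rho(\mathrm{OPT}+16))$-approximation algorithm.*

These results improve the $O(\log n)$-approximation of Gupta and Talwar [16] in both the exponent and the parameter. Their linear program has an integrality gap of $\Omega(\log n)$, so it cannot certify a ratio of $o(\log h)$.

The best published ratios known to us for general graphs are $O(\log n)$ [16] and $O(\sqrt{\log n\log k})$ [11]. The latter extends the case $k=2$ of [2]. Both are logarithmic once $k=n^{\Omega(1)}$. When an $\varepsilon$ fraction of the weight must be violated, other algorithms violate a fraction $O(\sqrt{\varepsilon\log n})$ [23, 16] or $O(\sqrt{\varepsilon\log k})$ [10]. These give no bounded ratio as $\varepsilon\to0$.

The closest earlier work on $K_h$-minor-free graphs is by Alev and Lau [3]. They obtain ratio $O(h)$ when all permutations are cyclic shifts, which becomes $O(\log h)$ with the decomposition of Conroy and Filtser [12]. For general permutations they violate a fraction $O(h\sqrt\varepsilon)$.

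**Our Techniques.** We solve the standard semidefinite relaxation, which assigns a length to each edge. Cutting $G$ into clusters of small diameter can lose a factor $\Omega(\log h)$, as expanders show. We ask only that each cluster be *covered by $\mathrm{poly}(h)$ small balls*, and show that this loses just $O(4^{\log^*h})$. The proof starts from the buffered cop decomposition of Chang et al. [9], which builds on [1]. It adapts a recursion that Beimel, Nissim and Stemmer [7] designed for private optimization.

It remains to round a cluster covered by $s$ balls. A version of the Arora–Rao–Vazirani argument [5] replaces the vectors by nearby ones that form a Lipschitz map into Euclidean space. This loses $\sqrt{\log s}$. We then shrink the alphabet at each vertex to a list of $r=\exp(O(\sqrt{\log s\log\log s}))$ labels. For this we start from a heat kernel, as in [4, 21], and locally minimize a sum of energy and entropy. At a local minimum, a log-Sobolev mixing argument in the style of [13] shows that the vectors nearly lie in few dimensions. Gaussian rounding [10, 11] of the lists loses a further $\sqrt{\log r}$.

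## 2 Semidefinite Programming Relaxation

The relaxation has a vector $u_i$ for each vertex $u$ and label $i$. Define the *length* of an edge by $\ell(u,v)=\sum_i\|u_i-v_{\pi_{uv}(i)}\|^2$. We minimize $\frac12\sum_e w_e\ell(e)$ subject to
$$\sum_i\|u_i\|^2=1,\qquad \langle u_i,u_j\rangle=0\quad(i\ne j),\tag{2.1}$$
$$\|a-c\|^2\le\|a-b\|^2+\|b-c\|^2\qquad\text{for all }a,b,c\in\{u_i\}_{u,i}\cup\{0\}.\tag{2.2}$$
A labeling gives a feasible solution in which the chosen labels share one unit vector and all other vectors are zero. So an optimal solution, which we now fix, has $\sum_e w_e\ell(e)\le2\,\mathrm{OPT}$. Distances in $G$ are shortest-path distances under $\ell$. As is customary, we treat convex programs and spectral computations as exact.

A *point* of the vertex $u$ is a pair $x=(u,i)$ with $u_i\ne0$. Its *mass* is $p_x=\|u_i\|^2$. Let $\Omega$ be the set of all points. We use the normalization of Chlamtac, Makarychev and Makarychev.

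**Lemma 2.1 ([11]).** *One can compute unit vectors $\xi_x$, $x\in\Omega$, such that for $x=(u,i)$ and $y=(v,j)$,*
$$\langle\xi_x,\xi_y\rangle=\langle u_i,v_j\rangle/\max(p_x,p_y).$$
*The function $d(x,y)=\|\xi_x-\xi_y\|^2$ satisfies the triangle inequality, and*
$$\max(p_x,p_y)\,d(x,y)\le2\|u_i-v_j\|^2.\tag{2.3}$$

The vectors $\xi_x$ of a single vertex are orthonormal, so its points are at $d$-distance $2$ from each other. Also, (2.2) gives $|p_x-p_y|\le\|u_i-v_j\|^2$. We call a set of points an *$r$-list* if it contains at most $r$ points of each vertex.

## 3 Rounding: The Case of Few Terminals

We first round a set of vertices that lies near a small set of *terminals*.

**Theorem 3.1.** *There is an absolute constant $c_0>0$ with the following property. Let $s\ge16$, and let either*

*(a) $\alpha=\sqrt{\ln s\,\ln k}$ and $\Delta=c_0$, or*

*(b) $\alpha=\rho(s)$ and $\Delta=c_0/\rho(s)$.*

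*Suppose we are given $U,T\subseteq V$ such that $|T|\le s$ and every vertex of $U$ is within distance $\Delta$ of $T$. Then in expected polynomial time we can sample a labeling of $U$ that violates each edge $e$ inside $U$ with probability $O(\alpha)\,\ell(e)$.*

Throughout this section $L=\ln s$, and a *terminal point* is a point of a vertex in $T$.

### 3.1 A Lipschitz Approximation of the Vectors

Let $\Omega_\delta$ be the set of points within $d$-distance $\delta$ of a terminal point.

**Lemma 3.1.** *For every $\eta>0$ there are constants $\delta\in(0,1/10]$ and $C$ such that we can compute vectors $z_x$, $x\in\Omega$, satisfying*
$$\|z_x-z_y\|\le C\sqrt L\;d(x,y)\quad(x,y\in\Omega),\qquad\|z_x-\xi_x\|\le\eta\quad(x\in\Omega_\delta).$$

The proof uses the chaining argument of [5, 20] in the form given by Barak and Steurer [6]; see [8] for a much more general use of local growth in chaining. Treating one Gaussian projection at a time follows Johnson and Lindenstrauss [17].

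*Proof.* The conditions are linear in the Gram matrix of the vectors $z_x$ and $\xi_x$. It therefore suffices to prove existence.

Let $B\ge1$ be a constant, $K=\lceil\sqrt{2L}\rceil$ and $\Lambda=2BK/\delta$. For $x\in\Omega_\delta$, let $x^*$ be a nearest terminal point. Put $g_x=\langle g,\xi_{x^*}\rangle$, where $g$ is a standard Gaussian vector. We claim that for every probability measure $\mu$ on $\Omega_\delta$,
$$\mathbb E\,\min_f\sum_x\mu_x|f(x)-g_x|\ \le\ \eta_1:=e^{-B^2/2}+6\sqrt\delta,\tag{3.1}$$
where $f$ ranges over the $\Lambda$-Lipschitz functions on $(\Omega_\delta,d)$.

By linear programming duality, the minimum equals the maximum of
$$\sum_{x,y}\beta_{xy}\,\big(g_y-g_x-\Lambda d(x,y)\big)$$
over flows $\beta\ge0$ whose net flow at each $x$ is at most $\mu_x$ in absolute value. Shortcutting paths and dropping cycles does not decrease this sum. So we may assume that the inflow and the outflow at $x$ are each at most $\mu_x$. Choose such an optimal flow measurably in $g$, so that negating $g$ reverses it.

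Call $(x,y)$ *short* if $d(x,y)\le\delta/K$. Every other pair satisfies
$$g_y-g_x-\Lambda d(x,y)\le(g_y-B)_++(-g_x-B)_+.$$
These pairs contribute at most $2\,\mathbb E(Z-B)_+\le e^{-B^2/2}$ in expectation, where $Z$ is a standard normal variable.

For $0\le j\le K$, define
$$M_x^j=\max\{g_y-g_x:\ y\in\Omega_\delta,\ d(x,y)\le j\delta/K\}\ \ge0.$$
The points $y^*$ occurring here are within $4\delta<2$ of each other, so there are at most $s$ of them. Each is within $3\delta$ of $x^*$. Thus $M_x^j$ is a maximum of at most $s$ linear forms in $g$, each of norm at most $\sqrt{3\delta}$. It follows that $\mathbb EM_x^j\le\sqrt{3\delta}\sqrt{2L}$. The Gaussian Poincaré inequality gives $\operatorname{Var}M_x^j\le3\delta$.

A short pair satisfies $g_y-g_x\le M_x^{j+1}-M_y^j$ for each $j<K$. Let $o_x,i_x\in[0,\mu_x]$ be the outflow and inflow at $x$ along short pairs. By the reversal symmetry, $\mathbb Eo_x=\mathbb Ei_x$. Hence the expected contribution of the short pairs is at most
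$$\sum_x\mathbb E\big[o_xM_x^{j+1}-i_xM_x^j\big]\le\sum_x\mathbb E[o_x]\,\big(\mathbb EM_x^{j+1}-\mathbb EM_x^j\big)+2\sqrt{3\delta}.$$
Averaging over $j=0,\dots,K-1$ bounds this by $3\sqrt{3\delta}$, which proves (3.1).

The measurable families $(f_g)$ of $\Lambda$-Lipschitz functions form a convex set, on which each error $\mathbb E|f_g(x)-g_x|$ is convex. By (3.1) and the separating hyperplane theorem in $\mathbb R^{\Omega_\delta}$, some family has all errors at most $2\eta_1$. Extend each $f_g$ to $\Omega$ by $x\mapsto\min_y(f_g(y)+\Lambda d(x,y))$, and truncate its values to $[-B,B]$.

Let $z_x$ be the function $g\mapsto f_g(x)$ in Gaussian $L_2$, and identify $\xi_x$ with $g\mapsto\langle g,\xi_x\rangle$. Then $\|z_x-z_y\|\le\Lambda d(x,y)$, and for $x\in\Omega_\delta$,
$$\|z_x-\xi_x\|\le\sqrt{4B\eta_1}+\|(|Z|-B)_+\|_2+\sqrt\delta.$$
Choosing $B$ large and then $\delta$ small makes this at most $\eta$. ∎

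### 3.2 Finding Short Lists

Let $Y\subseteq\Omega$ be a set on which $\|z_x-\xi_x\|\le\eta$. Given $\varepsilon>0$, call two distinct points $x,y\in Y$ *close* if $\|z_x-z_y\|^2\le\varepsilon$. For weights $\omega\ge0$ on the close pairs, write $\mu_x=\sum_y\omega_{xy}$, and let $\omega(\partial S)$ be the weight of the pairs with exactly one end in $S$.

**Lemma 3.2.** *Fix $\eta\in(0,1/10]$, and let $\varepsilon\le\eta^2$. Suppose that the points of $Y$ belong to at most $s$ vertices. Given any nonzero $\omega$, we can find in polynomial time an $r$-list $S\subseteq Y$ with $\mu(S)>0$ and*
$$\omega(\partial S)\le16\eta\,\mu(S),\qquad\ln r\le C_\eta(1+\varepsilon L\ln L),$$
*where $C_\eta$ depends only on $\eta$.*

*Proof.* Discard the points with $\mu_x=0$. Let $A_{xy}=\omega_{xy}/\sqrt{\mu_x\mu_y}$ and $\mathcal L=I-A$, so that $0\preceq\mathcal L\preceq2I$. Put $\gamma=\eta^4/L$. For a nonnegative unit vector $\psi\in\mathbb R^Y$, define
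$$\Phi(\psi)=\psi^{\mathsf T}\mathcal L\psi+\gamma H(\psi),\qquad H(\psi)=\sum_x\psi_x^2\ln(1/\psi_x^2).$$
We find a vector with small $\Phi$, improve it by local search, and show that most of the resulting vector lies on an $r$-list.

**Step I: A vector with $\Phi\le10\eta^2$.** Close pairs satisfy $\|\xi_x-\xi_y\|\le3\eta$. A point therefore has at most one close neighbor at each vertex, and at most $s$ in all. Summing over unordered pairs on the left,
$$\sum\omega_{xy}\,|\ln\mu_x-\ln\mu_y|\le\sum_x\sum_y\omega_{xy}\ln(\mu_x/\omega_{xy})\le L\,\mu(Y).$$
Let $t_0=L/\eta^2$. Group the points by the value of $\ln\mu_x$, using randomly shifted intervals of length $t_0$. The expected weight cut is at most $\eta^2\mu(Y)$. Trying the polynomially many groupings, we find a group $S_0$ with $\omega(\partial S_0)\le2\eta^2\mu(S_0)$.

Let $\mathcal L_0$ be the principal submatrix of $\mathcal L$ on $S_0$, and put
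$$\sigma_{xy}=\sqrt{\mu_x\mu_y}\,\langle\xi_x,\xi_y\rangle/\mu(S_0)\qquad(x,y\in S_0).$$
Then $\sigma\succeq0$, $\operatorname{Tr}\sigma=1$ and $\operatorname{Tr}(\sigma\mathcal L_0)\le\frac92\eta^2+2\eta^2\le7\eta^2$. By Jensen's inequality, $\operatorname{Tr}(\sigma e^{-t_0\mathcal L_0})\ge e^{-7L}$.

The operator $\sum_x\xi_x\xi_x^{\mathsf T}$ is a sum of at most $s$ projections, so the Gram matrix of the $\xi_x$ has norm at most $s$. Hence $\sigma\preceq s\operatorname{diag}(\mu)/\mu(S_0)$, and some $c\in S_0$ has $(e^{-t_0\mathcal L_0})_{cc}\ge e^{-8L}$.

Take $\chi=e^{-t_0\mathcal L_0/2}\mathbf 1_c\ge0$, so that $\|\chi\|_2\ge e^{-4L}$. The function $t\mapsto\ln(e^{-t\mathcal L_0})_{cc}$ is convex and vanishes at $0$. Its derivative at $t_0$ is minus the Rayleigh quotient of $\chi$, so that quotient is at most $8L/t_0=8\eta^2$.

Since $(I-\mathcal L_0)\sqrt\mu\le\sqrt\mu$ entrywise, we have $\sum_x\chi_x\sqrt{\mu_x}\le\sqrt{\mu_c}$. The grouping then gives $\|\chi\|_1\le e^{t_0/2}$. For $\psi=\chi/\|\chi\|_2$, Jensen's inequality yields
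$$H(\psi)\le2\ln\|\psi\|_1\le t_0+8L\le2L/\eta^2.$$
Thus $\Phi(\psi)\le10\eta^2$.

**Step II: Local search.** Given $\psi$, let $\nu_x=\psi_x^2$. On the support of $\psi$, define
$$\mathcal E(f)=\frac12\sum_{x,y}A_{xy}\psi_x\psi_y(f_x-f_y)^2,\qquad W_x=\frac{(\mathcal L\psi)_x}{\psi_x}-\gamma\ln\nu_x.$$
For $f\ge0$ with $\|f\|_{L_2(\nu)}=1$, expanding the definitions gives
$$\Phi(\psi f)=\mathcal E(f)-\gamma\sum_x\nu_xf_x^2\ln f_x^2+\sum_x\nu_xf_x^2W_x.\tag{3.2}$$

The form $\mathcal E$ is the Dirichlet form of a continuous-time Markov chain reversible with respect to $\nu$. Let $\varphi_j$ be an orthonormal eigenbasis in $L_2(\nu)$, with eigenvalues $\lambda_j\ge0$. The density at time $t$ of the chain started at $c$ is
$$f_{c,t}=\sum_je^{-\lambda_jt}\varphi_j(c)\varphi_j.$$
It is nonnegative and has mean $1$. Let $\bar f_{c,t}$ be its normalization in $L_2(\nu)$.

Put $\theta=\eta^2/(10|Y|)$ and $t_1=\lceil\gamma^{-1}\ln(1/\gamma)\rceil$. Repeatedly apply the first available move below.

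1. If $0<\psi_x<\theta$ for some $x$, set $\psi_x=0$ and renormalize.
2. If $W_x>\Phi(\psi)+\gamma$ for some $x$, take a gradient step on the unit sphere, within the current support.
3. If $\Phi(\psi\bar f_{c,t})\le\Phi(\psi)-\gamma$ for some $c$ and some integer $1\le t\le t_1$, replace $\psi$ by $\psi\bar f_{c,t}$.

No move enlarges the support, so move 1 occurs at most $|Y|$ times. It shifts $\psi$ by at most $2\theta$ and multiplies $H$ by at most $(1-\theta^2)^{-1}$. It therefore raises $\Phi$ by at most $10\theta$.

In move 2, the spherical gradient has coordinates $2\psi_x(W_x-\Phi(\psi))$, so its norm is at least $2\theta\gamma$. While the supported coordinates stay above $\theta/2$, the gradient and Hessian of $\Phi$ have norm $O(\ln(1/\theta))$. A step of length $\Theta(\theta\gamma/\ln(1/\theta))$ thus lowers $\Phi$ by $\Omega(\theta^2\gamma^2/\ln(1/\theta))$.

Since $\Phi\ge0$, the search stops after polynomially many moves, with $\Phi(\psi)\le11\eta^2$.

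**Step III: The final vector lies mostly on a short list.** Fix $c$ in the support, and let
$$I(t)=\ln\|f_{c,t}\|_{L_2(\nu)}^2=\ln\sum_je^{-2\lambda_jt}\varphi_j(c)^2.$$
This function is convex, and $I(0)=\ln(1/\nu_c)$. For $f=\bar f_{c,t}$, convexity and Jensen's inequality give
$$\mathcal E(f)=-\tfrac12I'(t)\le\tfrac12\big(I(t-1)-I(t)\big),\qquad\sum_x\nu_xf_x^2\ln f_x^2\ge-2\ln\sum_x\nu_xf_x=I(t).$$
Moves 2 and 3 are unavailable, so (3.2) implies
$$I(t-1)-2\ge(1+2\gamma)\,(I(t)-2)\qquad(t=1,\dots,t_1).$$

Call $c$ *typical* if $\ln(1/\nu_c)\le1/\gamma$. As $(1+2\gamma)^{-t_1}\le\gamma$, a typical point has $I(t_1)\le3$. Therefore
$$\sum_{j:\,\lambda_j\le\varepsilon/\eta^2}\varphi_j(c)^2\le r_0:=\exp(3+2\varepsilon t_1/\eta^2).\tag{3.3}$$
Since $\gamma H(\psi)\le11\eta^2$, the atypical points have $\nu$-measure at most $11\eta^2$.

Expand $z_x=\sum_j\varphi_j(x)a_j$ with vector coefficients $a_j$. Then $\sum_j\|a_j\|^2\le(1+\eta)^2\le2$. As $A$ is supported on close pairs, also $\sum_j\lambda_j\|a_j\|^2\le\varepsilon/2$. Let $z'_x$ be the part of the expansion with $\lambda_j\le\varepsilon/\eta^2$. Then $\sum_x\nu_x\|z_x-z'_x\|^2\le\eta^2/2$.

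Call $x$ *good* if it is typical and $\|z_x-z'_x\|\le1/4$. The other points have $\nu$-measure at most $19\eta^2$. A good point has $\langle\xi_x,z'_x\rangle\ge1/2$, so (3.3) and Cauchy–Schwarz give
$$\sum_j\langle\xi_x,a_j\rangle^2\ge\frac1{4r_0}.$$
By Bessel's inequality, the left side sums to at most $2$ over the points of any one vertex. So the good points form an $r$-list with $r=8r_0$, and $\ln r$ obeys the stated bound.

Let $\psi'$ be $\psi$ restricted to the good points. Then $\|\psi'\|^2\ge0.8$ and $\psi'^{\mathsf T}\mathcal L\psi'\le2\cdot11\eta^2+4\cdot19\eta^2=98\eta^2$. Cheeger's sweep over the values $\psi'_x/\sqrt{\mu_x}$ returns a nonempty set $S$ of good points with
$$\omega(\partial S)/\mu(S)\le\sqrt{2\psi'^{\mathsf T}\mathcal L\psi'/\|\psi'\|^2}\le16\eta.\qquad∎$$

### 3.3 From Lists to Labels

We next split the lists using Gaussian thresholds, as in [10, 11].

**Lemma 3.3.** *There are absolute constants $\eta,c_1>0$ with the following property. Suppose $\|z_x-\xi_x\|\le\eta$ on $Y$, and either*

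*(a) $\varepsilon=c_1/\ln k$, or*

*(b) $\varepsilon=c_1/\sqrt{L\ln L}$ and the points of $Y$ belong to at most $s$ vertices.*

*Then in expected polynomial time we can find partitions $P_1,\dots,P_m$ of $Y$ into $1$-lists such that each close pair is separated by at most $m/200$ of them.*

*Proof.* Given weights $\omega$ on the close pairs, we first find one partition into $1$-lists that cuts at most $1/400$ of the weight.

Begin with a partition into $r$-lists, where we may assume $r\le k$. In case (a), use the single part $Y$ and $r=k$. In case (b), repeatedly apply Lemma 3.2 to the remaining points and remove the set it returns. When no weight remains, use singletons. Removing $S$ deletes weight at least $\mu(S)/2$, so at most a $32\eta$ fraction of the weight is cut.

Let $\bar z_x=z_x/\|z_x\|$ and $t\ge1$. Draw independent standard Gaussian vectors $g_1,g_2,\dots$, and give $x$ the first index $i$ with $\langle g_i,\bar z_x\rangle\ge t$. Refine the partition by these indices. One draw accepts a given point with probability $q=\Omega(e^{-t^2/2}/t)$.

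Two points of one vertex have $\|\bar z_x+\bar z_y\|\le\sqrt2+4\eta\le\sqrt3$ for small $\eta$. One draw accepts both with probability at most $e^{-2t^2/3}$. They therefore share an index with probability $O(te^{-t^2/6})$. Choose $t=O(\sqrt{\ln(r/\eta)})$ so that this is at most $\eta/r$. Note that $1/q$ is then polynomial in $k$.

A close pair makes an angle $\phi=O(\sqrt\varepsilon)$. In the plane of $\bar z_x$ and $\bar z_y$, the unit vectors accepted by one draw form an arc. This arc is nonempty with probability $e^{-t^2/2}$, and its position is uniform. So exactly one of the two points is accepted with probability at most $(\phi/\pi)e^{-t^2/2}$. They receive different indices with probability $O(t\sqrt\varepsilon)$.

Finally, make a singleton of every point that still shares its part with another point of its vertex. This happens to a given point with probability at most $\eta$. The expected fraction of weight cut is at most
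$$34\eta+O\big(\sqrt{\varepsilon\ln(r/\eta)}\big).$$
We have $\varepsilon\ln r\le c_1$ in case (a), and $\varepsilon\ln r\le C_\eta(c_1+c_1^2)$ in case (b). Choose $\eta$, and then $c_1\le\eta^2$, so that the expectation is at most $1/800$. Repeat until the fraction cut is at most $1/400$.

Now use multiplicative weights. Start with unit weights, and after each partition double the weights of the pairs it separates. A pair separated $j$ times in $m$ rounds satisfies $2^j\le|Y|^2e^{m/400}$. For a suitable $m=O(\log|Y|+1)$, this gives $j\le m/200$. ∎

*Proof of Theorem 3.1.* Take $\eta$ and $\varepsilon$ from Lemma 3.3, and then $\delta$, $C$ and $z$ from Lemma 3.1. Put $\alpha'=C\sqrt{2L/\varepsilon}$, which is $\Theta(\alpha)$ in both cases. Choose $c_0$ so that $\Delta\le\delta/200$, and so that $\Delta\le1/(3000\alpha')$ in case (b). Apply Lemma 3.3 with $Y=\Omega_\delta$ in case (a), and with $Y$ the set of terminal points in case (b).

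**Representatives.** For $u\in U$, take a path of length at most $\Delta$ to a terminal $v$. Let $\pi$ be the composition of the permutations along it. By (2.2), $\sum_i\|u_i-v_{\pi(i)}\|^2\le\Delta$. Call the point $x=(u,i)$ *anchored* if
$$\|u_i-v_{\pi(i)}\|^2\le100\Delta\,p_x.$$
The anchored points of $u$ have total mass at least $0.99$. For each of them $v_{\pi(i)}\ne0$, and (2.3) gives $d(x,(v,\pi(i)))\le200\Delta\le\delta$.

Define $y(x)=x$ in case (a), and $y(x)=(v,\pi(i))$ in case (b). In both cases $y(x)\in Y$ and $\alpha'd(x,y(x))\le1/15$. Moreover, the anchored points of $u$ are represented by distinct points of a single vertex.

**Extension.** Let $\mathcal C$ be the disjoint union of the partitions $P_1,\dots,P_m$, so that its elements are parts. For $y\in Y$, define the unit vector $F_y\in\mathbb R^{\mathcal C}$ by $F_y(S)=m^{-1/2}\mathbf 1[y\in S]$. Considering close and non-close pairs separately,
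$$\|F_y-F_{y'}\|^2\le\frac1{100}+\frac2\varepsilon\|z_y-z_{y'}\|^2.$$
So the map $(\sqrt{2/\varepsilon}\,z_y,\ \mathbf 1_y/\sqrt{200})\mapsto F_y$ is $1$-Lipschitz. By Kirszbraun's theorem, a $1$-Lipschitz map between subsets of Euclidean spaces has a $1$-Lipschitz extension to the whole space.

For $x\in\Omega$, let $\tilde F_x$ be the value of such an extension at $(\sqrt{2/\varepsilon}\,z_x,0)$, projected onto the unit ball. These finitely many values can be found by convex programming. They satisfy
$$\|\tilde F_x-\tilde F_{x'}\|\le\alpha'd(x,x'),\tag{3.4}$$
and for anchored $x$,
$$\|\tilde F_x-F_{y(x)}\|^2\le\frac1{200}+\frac1{225}\le\frac1{100}.\tag{3.5}$$

**The algorithm.** For $x=(u,i)$, put $a_{u,i}(S)=p_x\tilde F_x(S)^2$, and put $a_{u,i}=0$ if $u_i=0$. We use correlated sampling in the style of [19]. In each round, choose $S\in\mathcal C$ and $\tau\in(0,1]$ uniformly, and let
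$$R_u=\{i:a_{u,i}(S)\ge\tau\}.$$
Each unlabeled vertex $u\in U$ with $|R_u|=1$ takes the label in $R_u$.

Say that $i$ *owns* $S$ at $u$ if $x=(u,i)$ is anchored and $y(x)\in S$. As $S$ is a $1$-list, it has at most one owner at $u$. By (3.5), the sum of $a_{u,i}(S)$ over owning pairs $(i,S)$ is at least $0.99\cdot0.9^2>0.8$. The sum over all pairs is at most $1$.

If $i$ owns $S$, then given $S$ we have $R_u=\{i\}$ with probability at least $a_{u,i}(S)-\sum_{j\ne i}a_{u,j}(S)$. Summing over $S$,
$$\Pr[|R_u|=1]\ge\frac{0.8-0.2}{|\mathcal C|}\ge\frac1{2|\mathcal C|}.$$
In particular, the expected number of rounds is polynomial.

For an edge $(u,v)$ inside $U$, combine (3.4), (2.3) and $|p_x-p_y|\le\|u_i-v_j\|^2$ to get
$$\Pr[\pi_{uv}(R_u)\ne R_v]\le\frac1{|\mathcal C|}\sum_i\|a_{u,i}-a_{v,\pi_{uv}(i)}\|_1\le\frac{(1+4\alpha')\,\ell(u,v)}{|\mathcal C|}.$$
Consider the first round in which $R_u$ or $R_v$ is a singleton. If $\pi_{uv}(R_u)=R_v$ in that round, the edge is satisfied. It is therefore violated with probability at most $2(1+4\alpha')\,\ell(u,v)$. ∎

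*Proof of Theorem 1.2.* For the first claim, use Theorem 3.1(b) with $U=T=V$ and $s=n+16$.

For the second, let $Z=\sum_e\ell(e)\le2\,\mathrm{OPT}$. Put $s=C'(Z+2)^2$ for a large constant $C'$, and $\Delta=c_0/\rho(s)$. In each component of $G$, let $T$ be a maximal set of vertices at pairwise distance more than $\Delta$. View the edges as segments. If $|T|>1$, the balls of radius $\Delta/2$ around $T$ are disjoint, and each contains length at least $\Delta/2$. Thus $|T|\le\max(1,2Z/\Delta)\le s$, and Theorem 3.1(b) applies to the component. ∎

## 4 Rounding: The Minor-Free Case

The following decomposition reduces the minor-free case to the previous one.

**Theorem 4.1.** *Let $G$ be a $K_h$-minor-free graph with edge lengths $\ell\ge0$, and let $\Delta>0$. In expected polynomial time we can sample a partition of $V$, together with at most $8h^3$ terminals in $V$ for each part, such that*

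- *every vertex is within distance $\Delta$, in $G$, of a terminal of its part, and*
- *every edge $e$ is cut with probability $O(4^{\log^*h})\,\ell(e)/\Delta$.*

*Proof of Theorem 1.1.* Let $s=8h^3$, and take $\alpha$ and $\Delta$ from either case of Theorem 3.1. Partition $G$ by Theorem 4.1, and label each part by Theorem 3.1. An edge $e$ is violated with probability $O(4^{\log^*h}/\Delta+\alpha)\,\ell(e)$. The coefficient is $O(\sqrt{\log h\log k})$ in case (a), and $O(4^{\log^*h}\rho(h))$ in case (b). Run both and keep the cheaper labeling.

If $h$ is not given, try every value up to $n+16$. Skip a value if the construction of Theorem 4.2 below fails within its time bound. ∎

### 4.1 Selecting a Node of a Tree

Each vertex will choose a node of a tree, and neighboring vertices should usually agree. A *selection system of weight $M$* consists of a finite tree and, for each vertex $v$ and node $X$, a *score* $q_v(X)\in[0,1]$ and a *weight* $m_v(X)\in[0,1]$. We require the following.

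- **(S1)** For every $\tau\in[0,1)$, the nodes with $q_v>\tau$ form a path.
- **(S2)** For every edge $(u,v)$, $|q_u(X)-q_v(X)|\le\ell(u,v)$. If both scores are positive, then $m_u(X)$ and $m_v(X)$ are within a factor $e^{\ell(u,v)}$ of each other.
- **(S3)** Some node has $q_v(X)=m_v(X)=1$, and $m_v(\{q_v>0\})\le M$.

**Lemma 4.1.** *Given a selection system of weight $M$, we can compute in polynomial time distributions $D_v$, supported on $\{q_v>0\}$, such that every edge satisfies*
$$\|D_u-D_v\|_1\le O(4^{\log^*M})\,\ell(u,v).$$

The idea of first choosing a scale by recursion comes from [7]. Here the weights vary with the vertex, and the bound must be linear in the edge length.

*Proof.* Fix an edge $(u,v)$ and write $\ell=\ell(u,v)$. We may assume $\ell\le1/2$.

We begin with an observation. Suppose that $y_u$ and $y_v$ take values in $[0,1]$, vanish where the respective scores vanish, and differ by at most $2\ell$ at each node. Suppose also that for both vertices the support of $y$ has weight at most $a$, and $\sum_Xm(X)y(X)\ge b$. By (S2), $m_uy_u-m_vy_v\le3\ell\,m_u$ on the support of $y_u$, and symmetrically. Hence
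$$\left\|\frac{m_uy_u}{\sum m_uy_u}-\frac{m_vy_v}{\sum m_vy_v}\right\|_1\le\frac{12a\ell}b.\tag{4.1}$$
If $M\le100$, taking $y_v=q_v$ proves the lemma. Assume now that $M>100$.

**Choosing a scale.** Let $J=\lceil\ln M\rceil+1\le\log_2M$. For $j=0,\dots,J$, define
$$\theta_v(j)=\sup\big\{\tau\in(0,1]:\ m_v(\{q_v\ge\tau\})\ge e^{j+\tau-1}\big\},$$
where $\sup\emptyset=0$. This is nonincreasing in $j$, with $\theta_v(0)=1$ and $\theta_v(J)=0$. If $\tau>\ell$ qualifies for $u$, then by (S2) $\tau-\ell$ qualifies for $v$. So $|\theta_u(j)-\theta_v(j)|\le\ell$.

On the path $0,\dots,J-1$, let $q'_v(j)$ be
$$4\min\{\theta_v(j)-\tfrac14,\ \tfrac34-\theta_v(j+1)\},$$
truncated to $[0,1]$. Its superlevel sets are intervals. It equals $1$ at the index with $\theta_v(j)\ge\frac12>\theta_v(j+1)$. With unit weights, this is a selection system of weight $J$ for edge lengths four times as large. Let $D'_v$ be the distributions obtained from it recursively. Every $j$ in the support of $D'_v$ has $\theta_v(j)>\frac14$ and $\theta_v(j+1)<\frac34$. Therefore
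$$m_v(\{q_v\ge\tfrac14\})\ge e^{j-1},\qquad m_v(\{q_v\ge\tfrac34\})\le e^{j+1}.\tag{4.2}$$

**Choosing a node at scale $j$.** Let $P_{XY}$ be the tree path from $X$ to $Y$, including both ends. Define
$$y_v(X)=\Big(\min\Big\{q_v(X),\ \max_Y\Big[q_v(Y)-\frac34-\frac{m_v(P_{XY})}{16e^j}\Big]\Big\}\Big)_+.$$
Let $D_v^j$ be proportional to $m_vy_v$. We check the hypotheses of (4.1) when $u$ and $v$ both satisfy (4.2).

A node in the support of $y_v$ lies on the path $\{q_v>0\}$. It is joined to the subpath $\{q_v>\frac34\}$ by a path of weight less than $4e^j$. So the support has weight at most $e^{j+1}+8e^j\le11e^j$.

Starting from a node of score $1$, grow a subpath of $\{q_v\ge\frac14\}$ until its weight first reaches $e^{j-1}$. Its weight is then at most $2e^j$, so $y_v\ge\frac18$ on it. Thus $\sum m_vy_v\ge e^{j-1}/8$.

Suppose $y_u(X)>2\ell$, and let $Y$ attain the maximum for $u$. Then $X$ and $Y$ have positive scores for both vertices. By (S1), so does all of $P_{XY}$. Since $m_u(P_{XY})<4e^j$, (S2) gives $m_v(P_{XY})\le m_u(P_{XY})+8\ell e^j$. Hence $y_v(X)\ge y_u(X)-2\ell$. By symmetry, $|y_u-y_v|\le2\ell$ everywhere.

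Now (4.1) gives $\|D_u^j-D_v^j\|_1=O(\ell)$. Setting $D_v=\sum_jD'_v(j)D_v^j$, we obtain
$$\|D_u-D_v\|_1\le\|D'_u-D'_v\|_1+O(\ell).$$
The Lipschitz constant therefore satisfies $\kappa(M)\le4\kappa(\log_2M)+O(1)$, which proves the lemma. ∎

### 4.2 The Decomposition

Suppose that $V$ is partitioned into *supernodes*, which are the nodes of a rooted tree. Let $\operatorname{dom}X$ be the subgraph induced by $X$ and its descendants. Let $N(X)$ be the set of proper ancestors of $X$ that have a neighbor in $\operatorname{dom}X$. We use the buffered cop decomposition of Chang, Conroy, Le, Milenković, Solomon and Than, at radius $1$.

**Theorem 4.2 ([9]; see also [12, Section 3.1]).** *For a connected $K_h$-minor-free graph with positive edge lengths, one can construct in polynomial time a tree of supernodes with these properties.*

- ***(D1)*** *Of any two adjacent supernodes, one is an ancestor of the other. Also $|N(X)|\le h-1$ for all $X$.*
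- ***(D2)*** *Each $X$ contains a skeleton, which is a union of at most $h$ shortest paths of $\operatorname{dom}X$ starting at one vertex $o_X$. Every vertex of $X$ is within distance $1$ of the skeleton in $\operatorname{dom}X$.*
- ***(D3)*** *If $Y\notin N(X)$ is a proper ancestor of $X$, then every path in $\operatorname{dom}Y$ from $\operatorname{dom}X$ to $Y$ has length at least $1/h$.*

The *chain* of $v$ is the tree path from the root to the supernode containing $v$. For $X$ on this chain, let $r_v(X)$ be the distance from $v$ to $X$ in $\operatorname{dom}X$. The next count is essentially due to Filtser [14], and its recurrence appears in [15]. We include a proof of the form we need.

**Lemma 4.2.** *For an integer $R\ge1$, at most $\binom{2hR+1+h}{h}$ supernodes on the chain of $v$ have $r_v(X)\le R$.*

*Proof.* Draw an arc from each supernode $Z$ of the chain to each member of $N(Z)$. Let $Z_0$ contain $v$. We first show that $X$ is reachable from $Z_0$ by at most $2hR+1$ arcs.

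Take a path $P$ from $v$ to $X$ in $\operatorname{dom}X$ of length at most $R$. While $Z_i\ne X$, let $v_i$ be the first vertex of $P$ outside $\operatorname{dom}Z_i$. By (D1), it lies in a member of $N(Z_i)$. Let $Z_{i+1}$ be the highest member of $N(Z_i)$ that $P$ meets. The process ends with $Z_p=X$ for some $p$.

For $i\le p-2$, the supernode of $v_{i+1}$ is above $Z_{i+1}$, so it is not in $N(Z_i)$. By (D3), the part of $P$ from the predecessor of $v_i$ to $v_{i+1}$ has length at least $1/h$. Each edge lies in at most two of these parts. Hence $p-1\le2hR$.

Next we count. The arcs have the following property: if $Y\in N(Z)$, then $Y\in N(Z')$ for every $Z'$ strictly between $Z$ and $Y$. Let $Q(p,w)$ be the largest number of nodes reachable by at most $p$ arcs in any chain with this property and out-degree at most $w$.

Let $Y$ be the highest out-neighbor of the start. A reachable node at or above $Y$ is reachable from $Y$ by at most $p-1$ arcs. Every node from the start up to, but excluding, $Y$ has an arc to $Y$, so that part of the chain has out-degree at most $w-1$. Thus
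$$Q(p,w)\le Q(p-1,w)+Q(p,w-1).$$
Since $Q(0,w)=Q(p,0)=1$, we get $Q(p,w)\le\binom{p+w}w$. ∎

*Proof of Theorem 4.1.* Contract the edges of length zero, treat components separately, and scale so that $\Delta=4$. Apply Theorem 4.2.

**The selection system.** For a supernode $X$, let
$$a_v(X)=\operatorname{dist}(v,\ V\setminus\operatorname{dom}X),\qquad b_v(X)=\operatorname{dist}\big(v,\ X\cup(V\setminus\operatorname{dom}X)\big),$$
where $a_v=\infty$ at the root. Let $q_v(X)$ be $\min\{a_v(X),\,2-b_v(X)\}$, truncated to $[0,1]$. Put $m_v(X)=\min\{1,e^{1-r_v(X)}\}$ on the chain of $v$, and $m_v(X)=0$ elsewhere.

The score vanishes off the chain, and both $a_v$ and $b_v$ are nonincreasing down the chain. So the superlevel sets of $q_v$ are paths, as (S1) requires.

Scores are $1$-Lipschitz in $v$. If both ends of an edge give $X$ a positive score, the edge lies in $\operatorname{dom}X$. Then $r_u(X)\le r_v(X)+\ell(u,v)$ and conversely. This gives (S2).

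For (S3), let $X$ be the lowest supernode on the chain with $a_v(X)\ge1$. If $v\in X$, then $b_v(X)=0$. Otherwise a path of length less than $1$ leads from $v$ out of the domain of the next supernode on the chain. This path stays in $\operatorname{dom}X$, so by (D1) it meets $X$. In either case $b_v(X)\le r_v(X)<1$, and therefore $q_v(X)=m_v(X)=1$. By Lemma 4.2, the total weight is at most
$$M=\sum_{R\ge1}e^{2-R}\binom{2hR+1+h}h=2^{O(h\log h)}.$$
Hence $\log^*M\le\log^*h+O(1)$.

**The partition.** Take the distributions $D_v$ from Lemma 4.1. Draw uniformly random pairs $(X,\tau)$ with $\tau\in(0,1]$, and assign $v$ to the first $X$ with $\tau\le D_v(X)$ [19]. The ends of an edge are assigned differently with probability at most
$$\|D_u-D_v\|_1=O(4^{\log^*h})\,\ell(u,v).$$

The vertices assigned to $X$ lie in $\operatorname{dom}X$. For each of the at most $h$ supernodes $Y\in N(X)\cup\{X\}$, let $\phi_Y(v)$ be the distance from $o_Y$ to $v$ in $\operatorname{dom}Y$. Split these vertices by each value $\phi_Y$, using randomly shifted intervals of length $h$ and treating $\infty$ as a class of its own. This cuts an edge $e$ with additional probability at most $h\cdot\ell(e)/h=\ell(e)$. The resulting classes are the parts.

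**The terminals.** Consider one part, assigned to $X$. Each of its vertices $v$ has $b_v(X)<2$. So some path of length less than $2$ leads from $v$ to a supernode $Y\in N(X)\cup\{X\}$, with all but its last vertex in $\operatorname{dom}X$. By (D2), $v$ is within distance $3$ of the skeleton of $Y$ in $\operatorname{dom}Y$.

The skeleton vertices reached in this way have their $\phi_Y$-values in an interval of length $h+6$. On each of the at most $h$ shortest paths of the skeleton, they are covered by $h+7$ balls of radius $1$. The centers of these balls are the terminals. There are at most $h^2(h+7)\le8h^3$ of them, and every vertex of the part is within distance $4$ of one. ∎

### 4.3 Conclusions and Future Directions

We have shown that Min-UniqGame can be approximated within $(\log h)^{3/4+o(1)}$ on $K_h$-minor-free graphs, over any alphabet. Gupta and Talwar [16] asked whether the $O(\sqrt{\log n})$ ratio known for $k=2$ extends to all $k$. Theorem 1.2 goes part of the way, but we do not settle that question. We also do not know whether the exponent $3/4$ is optimal for the relaxation of Section 2, or whether the lower-order factors in Theorem 1.1 can be removed.

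## References

[1] I. Abraham, C. Gavoille, A. Gupta, O. Neiman, K. Talwar. Cops, robbers, and threatening skeletons: padded decomposition for minor-free graphs. *SIAM J. Comput.*, 2019.

[2] A. Agarwal, M. Charikar, K. Makarychev, Y. Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. *STOC*, 2005.

[3] V. L. Alev, L. C. Lau. Approximating unique games using low diameter graph decomposition. *APPROX*, 2017. arXiv:1702.06969.

[4] S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. *FOCS*, 2010.

[5] S. Arora, S. Rao, U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *J. ACM*, 2009.

[6] B. Barak, D. Steurer. *Proofs, beliefs, and algorithms through the lens of sum-of-squares.* Lecture notes, 2016.

[7] A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. *Theory of Computing*, 2016.

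[8] A. Chang, A. Naor, K. Ren. Random zero sets with local growth guarantees. arXiv:2410.21931.

[9] H.-C. Chang, J. Conroy, H. Le, L. Milenković, S. Solomon, C. Than. Shortcut partitions in minor-free graphs: Steiner point removal, distance oracles, tree covers, and more. *SODA*, 2024. arXiv:2308.00555.

[10] M. Charikar, K. Makarychev, Y. Makarychev. Near-optimal algorithms for unique games. *STOC*, 2006.

[11] E. Chlamtac, K. Makarychev, Y. Makarychev. How to play unique games using embeddings. *FOCS*, 2006.

[12] J. Conroy, A. Filtser. How to protect yourself from threatening skeletons: optimal padded decompositions for minor-free graphs. *STOC*, 2025. arXiv:2504.00278.

[13] P. Diaconis, L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.*, 1996.

[14] A. Filtser. On sparse covers of minor free graphs, low dimensional metric embeddings, and other applications. arXiv:2401.14060.

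[15] M. Grohe, S. Kreutzer, R. Rabinovich, S. Siebertz, K. Stavropoulos. Coloring and covering nowhere dense graphs. *SIAM J. Discrete Math.*, 2018.

[16] A. Gupta, K. Talwar. Approximating unique games. *SODA*, 2006.

[17] W. B. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.

[18] S. Khot. On the power of unique 2-prover 1-round games. *STOC*, 2002.

[19] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM*, 2002.

[20] J. R. Lee. On distance scales, embeddings, and efficient relaxations of the cut cone. *SODA*, 2005.

[21] R. O'Donnell, D. Witmer. Markov chain methods for small-set expansion. arXiv:1204.4688.

[22] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

[23] L. Trevisan. Approximation algorithms for unique games. *Theory of Computing*, 2008.
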